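\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,fullpage,algorithm,algpseudocode,hyperref}
\algrenewcommand\algorithmicrequire{\textbf{Input:}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\DeclareMathOperator*{\argmin}{argmin}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\LB}{\mathrm{LB}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Alg}{\textsf{OnePass-RIS}}

\title{A Short Proof of the Approximation Guarantees for\\
Continuous Influence Maximization with Budget Saving}
\author{Claude}
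\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In continuous influence maximization with budget saving (CIM-BS), one chooses a
marketing strategy mix $\bx$ of convex cost $c(\bx)\le k$ so as to maximize
$g(\bx)+\lambda(k-c(\bx))$, where $g$ is the influence spread. Chen, Zhang and
Zhao proved that, with high probability, this objective can be approximated
within $1/2-\varepsilon$ in general, and within $1-1/e-\varepsilon$ under
independent strategy activation. We give a short, self-contained proof of both
results. It uses a single loop that draws one reverse reachable set per round,
and it consists of one telescoping sum and one application of Markov's
inequality. It needs no $\varepsilon$-net, no union bound, no smoothness estimate
and no estimate of an objective value. The ratio obtained is
$1-1/e-\varepsilon$ in both cases, and the running time bounds improve as well.
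\end{abstract}

\section{Introduction}

Influence maximization asks where to start a diffusion in a social network so
that it reaches many nodes~\cite{KKT}. In its continuous version, a marketer
chooses a vector $\bx$ of investments in $d$ strategies, and each node $u$ then
becomes a seed with probability $h_u(\bx)$. Chen, Zhang and Zhao~\cite{CZZ} added
a reward for unspent budget and called the resulting problem CIM-BS. Its
objective is the sum of a monotone DR-submodular function $g$, to which one has
only sampling access, and a concave function $s$.

Their main result \cite[Theorems 3 and 4]{CZZ} is that, on a network with $n$
nodes and for all $\varepsilon,\ell>0$, one can compute with probability at least
$1-n^{-\ell}$ a $(1/2-\varepsilon)$-approximation when the $h_u$ are smooth, and a
$(1-1/e-\varepsilon)$-approximation when the strategies act independently. Their
proof replaces $g$ by an average over a fixed collection of reverse reachable
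(RR) sets. The error of this average must be controlled on the whole feasible
region. This takes an $\varepsilon$-net, several Chernoff bounds, and a
preliminary search for the optimal value with its own analysis. The average is
then maximized by a proximal method and a smoothness estimate in the first case,
and through a concave relaxation in the second.

In this paper we reach the same conclusions with a different algorithm, for which
none of these steps is needed. As in continuous greedy, we build the solution in
$T$ steps $\bx_t=\bx_{t-1}+\bv_t/T$. We let online gradient ascent choose the
direction $\bv_t$, and only \emph{after} taking the step do we sample a gradient,
at the new point $\bx_t$. By diminishing returns, the gradient at the end of a
step underestimates the gain of that step, so there is no second-order error to
control. A telescoping sum then bounds the loss of the final point by the regret
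of the directions against one fixed optimal solution. This regret is the only
random quantity that we have to bound.

To summarize, we contribute (a) one short argument that covers both cases and
gives the ratio $1-1/e-\varepsilon$ in each (Theorem~\ref{thm:main}), and (b) a
running time bound that improves on those of~\cite{CZZ} under the same
assumptions (Theorem~\ref{thm:time}). We do not reanalyze the two algorithms
of~\cite{CZZ}, and we neither use nor reprove the tools built for them
(Theorems 1 and 2 there). Complete proofs are in the appendix.

\medskip
\noindent{\bf Related works.\ \ }
Reverse influence sampling (RIS) is due to Borgs et al.~\cite{BBCL}, and the
sampling procedure of~\cite{CZZ} adapts that of Tang et al.~\cite{TSX}. The RR set
formula for $g$ and its DR-submodularity appear in~\cite{CWY}. We include their
short proofs.

Continuous greedy comes from~\cite{CCPV}, and was applied to DR-submodular
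functions in~\cite{BMBK}. Its usual analysis takes the gradient before the step
and needs a modulus of continuity for the gradient (see~\cite{LHL}). Its
stochastic version~\cite{MHK} also has to track the error of a momentum
estimator. The ratio $1-1/e-\varepsilon$ for a DR-submodular plus a concave
function is not new: Mitra et al.~\cite{MFK} obtain it for smooth functions with
exact gradients. Their algorithm could be run on the empirical objective
of~\cite{CZZ} when $s$ is smooth, but the whole sampling analysis would remain.
The closest alternative to our route is to adapt the boosted gradient ascent of
Zhang et al.~\cite{ZDCHY}, which uses one stochastic gradient of an auxiliary
function per round. Its guarantee, including the high-probability version of
Becker et al.~\cite{BGZM}, concerns the average value of the iterates. Returning
one good point with high probability then takes a further stage that estimates
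and compares values. Our bound applies directly to the returned point.

Several of our ingredients are borrowed. Geometric weights on the submodular part
were introduced by Feldman~\cite{Fel} for sums of submodular and linear functions.
Online learners choose the directions of continuous greedy in~\cite{CHK}, where
each step has its own learner; we use one learner for all steps. Querying the
gradient at an aggregate that already includes the learner's current move is the
idea of Cutkosky's anytime online-to-batch conversion for convex
functions~\cite{Cut}. Lemma~\ref{lem:greedy} is a DR-submodular counterpart of
that conversion, which we have not seen stated before. Lemma~\ref{lem:regret}
combines the standard distance potential of online and proximal gradient
methods~\cite{Zin,DS} with an exponential moment argument in the style of
Freedman~\cite{Fre}.

\section{Preliminaries and Model}\label{sec:model}

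Let $G=(V,E)$ be a directed graph with $n$ nodes and $m$ edges. In the
\emph{triggering model}, each node independently draws a subset of its
in-neighbors from a given distribution, and the edges from this subset into the
node are declared \emph{live}. For $S\subseteq V$, let $\sigma(S)$ be the expected
number of nodes reachable from $S$ along live edges. A strategy mix
$\bx\in\R_+^d$ puts each node $u$ into $S$ independently with probability
$h_u(\bx)$, where $h_u:\R^d_+\to[0,1]$. Its \emph{influence spread} is
$g(\bx)=\E[\sigma(S)]$.

\begin{definition}[CIM-BS~\cite{CZZ}]
Let $\cD\subseteq\R_+^d$ be convex, let $c$ be a continuous convex cost, let $k$
be a budget, and let $\lambda\ge0$. Put $\cP=\{\bx\in\cD:c(\bx)\le k\}$ and
$s(\bx)=\lambda(k-c(\bx))$. The task is to maximize $g+s$ over $\cP$.
\end{definition}

As in~\cite{CZZ}, we take $\cP$ to be nonempty and compact, and $\Delta>0$ denotes
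an upper bound on its diameter. The function $s$ is concave and nonnegative on
$\cP$. We fix a maximizer $\bx^*$ and write $\OPT=(g+s)(\bx^*)$. The norm
$\|\cdot\|$ is Euclidean, $\Pi_\cP$ is the projection onto $\cP$, and vectors are
compared coordinatewise. Throughout, $\nabla$ denotes the vector of \emph{right}
partial derivatives.

We need only the following property of the activation functions, for some $L>0$:
\begin{equation}\tag{H}\label{eq:H}
h_u\text{ is continuous, and $\nabla h_u$ exists, is nonnegative and
nonincreasing, and has norm at most }L.
\end{equation}
It holds in both cases studied in~\cite{CZZ}.
\begin{itemize}
\item In the \emph{general case}, $h_u$ is monotone, $L_h$-Lipschitz,
$\beta_h$-smooth and DR-submodular. The last condition says that
$h_u(\bx+\delta\boldsymbol{e}_j)-h_u(\bx)$ is nonincreasing in $\bx$ for all $j$
and $\delta>0$. Dividing by $\delta$ and letting $\delta\to0$ gives~\eqref{eq:H}
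with $L=L_h$.
\item Under \emph{independent strategy activation},
$h_u(\bx)=1-\prod_j(1-q_{u,j}(x_j))$, where each $q_{u,j}:\R_+\to[0,1]$ is
nondecreasing, concave and $L_q$-Lipschitz. Then
$\partial_jh_u(\bx)=q'_{u,j}(x_j)\prod_{i\ne j}(1-q_{u,i}(x_i))$ is at most $L_q$
and is a product of nonnegative nonincreasing functions. So~\eqref{eq:H} holds
with $L=\sqrt d\,L_q$.
\end{itemize}
These hypotheses are understood on $\R^d_+$; the proof in~\cite{CZZ} also uses
them outside $\cP$. If they are given only on a box containing $\cP$, translate
the box to $[\boldsymbol 0,\boldsymbol b]$ and replace $h_u(\bx)$ by
$h_u(\min(\bx,\boldsymbol b))$. This function satisfies~\eqref{eq:H} and agrees
with $h_u$ on $\cP$.

\section{Continuous Greedy with Reverse Influence Sampling}

Section~\ref{sec:rr} records what one RR set tells us about $g$.
Section~\ref{sec:framework} gives the algorithm and the two lemmas that analyze
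it, and Section~\ref{sec:guarantee} sets the parameters.

\subsection{Properties of a Single Reverse Reachable Set}\label{sec:rr}

\begin{definition}[Reverse Reachable Set~\cite{BBCL}]
Sample the live edges and an independent, uniformly random root in $V$. The
\emph{RR set} $R$ consists of the nodes from which the root can be reached along
live edges.
\end{definition}

We write
\[
f_R(\bx)=n\Bigl(1-\prod_{u\in R}(1-h_u(\bx))\Bigr),
\qquad
\nu=\E|R|=\frac1n\sum_{u\in V}\sigma(\{u\})\in[1,n].
\]

\begin{lemma}\label{lem:rr}
For all $\bx\in\R^d_+$ we have $\E\nabla f_R(\bx)=\nabla g(\bx)$ and
$\E\|\nabla f_R(\bx)\|^2\le M^2$, where $M^2=\nu n^3L^2$. Moreover, $g$ is
monotone, and for all $\bx,\bv\in\R_+^d$,
\begin{equation}\label{eq:dr}
\ip{\nabla g(\bx+\bv)}{\bv}\le g(\bx+\bv)-g(\bx)\le\ip{\nabla g(\bx)}{\bv}.
\end{equation}
\end{lemma}

\subsection{Algorithmic Framework Integrating Continuous Greedy with RIS}
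\label{sec:framework}

For any directions $\bv_1,\dots,\bv_T\in\cP$, define the partial sums and weights
\[
\bx_t=\frac{\bv_1+\dots+\bv_t}{T},\qquad w_t=\Bigl(1+\frac1T\Bigr)^{t-1-T},
\]
with $\bx_0=\boldsymbol 0$, and define the \emph{regret}
\[
\Reg=\sum_{t=1}^T\Bigl(w_t\ip{\nabla g(\bx_t)}{\bx^*-\bv_t}+s(\bx^*)-s(\bv_t)\Bigr).
\]
The final point $\bx_T$ is the average of the directions, so it lies in $\cP$. The
key lemma says that it is a good solution whenever the regret is small, no matter
how the directions were chosen.

\begin{lemma}\label{lem:greedy}
For all $\bv_1,\dots,\bv_T\in\cP$,
\[
(g+s)(\bx_T)\ge\Bigl(1-\frac1e-\frac1{eT}\Bigr)g(\bx^*)+s(\bx^*)-\frac{\Reg}{T}.
\]
\end{lemma}

Algorithm~\ref{alg} keeps the regret small by alternating a proximal step for $s$
with a projected gradient step on a fresh RR set. Each RR set is used once and
then discarded.

\begin{algorithm}[h]
\caption{\Alg{} for CIM-BS.}\label{alg}
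\begin{algorithmic}[1]
\Require A CIM-BS instance, a step size $\eta>0$, a number of rounds $T$
\State $\bx_0\gets\boldsymbol 0$; \ $\bz_0\gets$ any point of $\cP$
\For{$t=1,\dots,T$}
\State $\bv_t\gets\argmin_{\bv\in\cP}\bigl(\frac12\|\bv-\bz_{t-1}\|^2-\eta s(\bv)\bigr)$
\label{line:prox}
\State $\bx_t\gets\bx_{t-1}+\bv_t/T$
\State draw a fresh RR set $R_t$; \
$\bz_t\gets\Pi_\cP\bigl(\bv_t+\eta w_t\nabla f_{R_t}(\bx_t)\bigr)$
\EndFor
\State\Return $\bx_T$
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:regret}
For any $\delta\in(0,1]$, with probability at least $1-\delta$ the directions
chosen by \Alg{} satisfy
\[
\frac{\Reg}{T}\le\frac{\Delta^2\ln(e/\delta)}{2\eta T}+\frac52\,\eta M^2 .
\]
\end{lemma}

A second moment is enough for this exponential tail because the analysis tracks
the squared distance to $\bx^*$. Within $\cP$, that quantity cannot jump by more
than $\Delta^2$, however large the RR set is.

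\subsection{Approximation Guarantee}\label{sec:guarantee}

\noindent{\bf General Case and Independent Strategy Activation Case.\ \ }
One statement covers both.

\begin{theorem}\label{thm:main}
Assume~\eqref{eq:H}. Let $\varepsilon,\ell>0$, let $0<\LB\le\OPT$, and let
$\kappa\ge\nu/\OPT$ (the choice $\kappa=n/\LB$ is always valid). Set
\[
\eta=\frac{\varepsilon}{10\kappa n^3L^2},\qquad
T=\left\lceil\max\Bigl\{\frac2\varepsilon,\;
\frac{\Delta^2(1+\ell\ln n)}{\eta\,\varepsilon\,\LB}\Bigr\}\right\rceil .
\]
Then, with probability at least $1-n^{-\ell}$, the output $\bx_T\in\cP$ of \Alg{}
satisfies
\[
(g+s)(\bx_T)\ \ge\ \Bigl(1-\frac1e\Bigr)g(\bx^*)+s(\bx^*)-\varepsilon\,\OPT
\ \ge\ \Bigl(1-\frac1e-\varepsilon\Bigr)\OPT .
\]
\end{theorem}

Taking $L=L_h$ gives the guarantee of \cite[Theorem 3]{CZZ}, with $1-1/e$ in place
of $1/2$. Taking $L=\sqrt d\,L_q$ gives that of \cite[Theorem 4]{CZZ}. No search
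for $\LB$ is involved. The proof in~\cite{CZZ} uses $\OPT\ge1$ (to justify the
default value $\LB=1$ of its sampling procedure), and in that setting we simply
take $\LB=1$ and $\kappa=n$. Even this assumption can be dropped: a remark in
Appendix~\ref{app:main} gives an explicit valid $\LB$ whenever $\OPT>0$.

\medskip
\noindent{\bf Total Time Complexity.\ \ }
We use two of the three assumptions under which~\cite{CZZ} bounds the running
time: (1) a node's triggering set can be drawn in time linear in its in-degree,
and (2) $\max_{\bx\in\cP}g(\bx)\ge\max_u\sigma(\{u\})$. Let $T_h\ge1$ be the time
to evaluate $h_u$ and $\nabla h_u$ at one node.

\begin{theorem}\label{thm:time}
Assume~\eqref{eq:H}, (1) and (2). Let $\cD=\R_+^d$, let $c$ be the $1$-norm or the
$2$-norm, and let $\varepsilon<1$. Then Theorem~\ref{thm:main} applies with
$\LB=\kappa=1$, and \Alg{} runs in time
\[
O\Bigl(\Bigl(\frac1\varepsilon+\frac{n^3L^2\Delta^2(1+\ell\ln n)}{\varepsilon^2}\Bigr)
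\bigl(m+nT_h+d\log d\bigr)\Bigr).
\]
\end{theorem}

The table compares the leading term with \cite[Theorem 5]{CZZ}. Following that
theorem, it omits logarithms and the factor $\Delta^2$, which appears in the
iteration counts of both papers. Here $T_q$ is the time to evaluate one $q_{u,j}$
and its derivative, so that $T_h=O(dT_q)$.
\begin{center}
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{|l|c|c|}
\hline
 & Chen, Zhang and Zhao & \Alg\\ \hline
General & $(\beta_hn^2+L_h^2n^3)\,T_h(m+n)(d+\ell)/\varepsilon^3$
 & $L_h^2n^3\,\ell\,(m+nT_h+d)/\varepsilon^2$\\ \hline
Independent & $dL_q^2n^4\,T_q(m+n)(d+\ell)/\varepsilon^4$
 & $dL_q^2n^3\,\ell\,(m+ndT_q)/\varepsilon^2$\\ \hline
\end{tabular}
\end{center}
For $1\le\ell\le n$, the right column is smaller by a factor of order at least
$1/\varepsilon$ in each row.

\section{Conclusion and Further Work}

Sampling the gradient after each continuous greedy step reduces CIM-BS to a
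regret bound against a single point. This removes uniform convergence from the
analysis and merges the two cases of~\cite{CZZ}. The network enters the proof
only through Lemma~\ref{lem:rr}, so the argument applies to any nonnegative
monotone function that satisfies~\eqref{eq:dr} and has unbiased gradient samples
of bounded second moment. Our comparison of running times concerns proved bounds
only, and we have run no experiments. It would be useful to have a version that
stops early when $\OPT$ is large without being given a better $\LB$.

\appendix
\section*{Appendix}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}[Proof of Lemma~\ref{lem:rr}]
The root is reached from the seeds exactly when $R$ contains a seed. This event
has probability $g(\bx)/n$, and its probability given $R$ is $f_R(\bx)/n$. Hence
$g=\E f_R$. The expectation is a finite sum, so $g$ is continuous and
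$\nabla g=\E\nabla f_R$. By~\eqref{eq:H},
\begin{equation}\label{eq:grad}
\nabla f_R(\bx)=n\sum_{u\in R}\nabla h_u(\bx)\prod_{u'\in R\setminus\{u\}}(1-h_{u'}(\bx))
\end{equation}
has squared norm at most $n^2L^2|R|^2\le n^3L^2|R|$, whose mean is $M^2$.

Every factor in~\eqref{eq:grad} is nonnegative and nonincreasing in $\bx$, so the
same is true of $\nabla g$. Move from $\bx$ to $\bx+\bv$ one coordinate at a time.
While coordinate $j$ grows, the right derivative of $g$ stays between
$\partial_jg(\bx+\bv)$ and $\partial_jg(\bx)$. Adding up the increments
gives~\eqref{eq:dr}, whose first inequality also shows that $g$ is monotone.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:greedy}]
Let $\gamma_t=g(\bx^*)-g(\bx_t)$. The two halves of~\eqref{eq:dr} and monotonicity
give
\begin{align*}
\ip{\nabla g(\bx_t)}{\bx^*}&\ge g(\bx_t+\bx^*)-g(\bx_t)\ge\gamma_t,\\
\ip{\nabla g(\bx_t)}{\bv_t/T}&\le g(\bx_t)-g(\bx_{t-1})=\gamma_{t-1}-\gamma_t .
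\end{align*}
Since $w_{t+1}=(1+1/T)w_t$, it follows that
\[
\frac{w_t}{T}\ip{\nabla g(\bx_t)}{\bx^*-\bv_t}\ge w_{t+1}\gamma_t-w_t\gamma_{t-1}.
\]
Sum over $t$. We have $w_{T+1}=1$ and $\gamma_0\le g(\bx^*)$, and concavity gives
$\frac1T\sum_ts(\bv_t)\le s(\bx_T)$. Therefore
\[
\frac{\Reg}{T}\ge\gamma_T-w_1\gamma_0+s(\bx^*)-s(\bx_T)
\ge(1-w_1)g(\bx^*)+s(\bx^*)-(g+s)(\bx_T).
\]
Finally, $w_1\le(1+1/T)/e$, because $(1+1/T)^{T+1}\ge e$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:regret}]
Put
\[
\bxi_t=w_t\nabla f_{R_t}(\bx_t),\qquad
a_t=w_t\ip{\nabla g(\bx_t)}{\bx^*-\bv_t},\qquad
X_t=\frac{\|\bz_t-\bx^*\|^2-\|\bv_t-\bx^*\|^2}{\Delta^2}.
\]

\emph{The proximal steps.} The function minimized in line~\ref{line:prox} is
$1$-strongly convex, so its value at $\bx^*$ exceeds its value at $\bv_t$ by at
least $\frac12\|\bv_t-\bx^*\|^2$. Dropping the term $\|\bv_t-\bz_{t-1}\|^2$, we get
\[
2\eta\bigl(s(\bx^*)-s(\bv_t)\bigr)\le\|\bz_{t-1}-\bx^*\|^2-\|\bv_t-\bx^*\|^2
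=\|\bz_{t-1}-\bx^*\|^2-\|\bz_t-\bx^*\|^2+\Delta^2X_t .
\]
Adding $2\eta a_t$ and summing over $t$ yields
\begin{equation}\label{eq:reg}
2\eta\,\Reg\le\Delta^2(1+Y)+5\eta^2M^2T,
\qquad\text{where}\quad
Y=\sum_{t=1}^T\Bigl(X_t+\frac{2\eta a_t-5\eta^2M^2}{\Delta^2}\Bigr).
\end{equation}

\emph{The gradient steps.} Projecting $\bv_t+\eta\bxi_t$ onto $\cP$ does not
increase its distance to $\bx^*$ or to $\bv_t$. Hence
\[
\Delta^2X_t\le-2\eta\ip{\bxi_t}{\bx^*-\bv_t}+\eta^2\|\bxi_t\|^2,
\qquad
|X_t|\le\frac{2\|\bz_t-\bv_t\|}{\Delta}\le\frac{2\eta\|\bxi_t\|}{\Delta},
\]
where for the second bound we factored the difference of squares in $X_t$. Also
$|X_t|\le1$, since $\bz_t,\bv_t,\bx^*\in\cP$. Let $\E_t$ denote expectation given
$R_1,\dots,R_{t-1}$. These sets determine $\bv_t$, $\bx_t$ and $a_t$. By
Lemma~\ref{lem:rr} and $w_t\le1$, we have $\E_t\ip{\bxi_t}{\bx^*-\bv_t}=a_t$ and
$\E_t\|\bxi_t\|^2\le M^2$. As $e^x\le1+x+x^2$ for $|x|\le1$,
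\[
\E_t\,e^{X_t}\le1+\frac{5\eta^2M^2-2\eta a_t}{\Delta^2}
\le\exp\Bigl(\frac{5\eta^2M^2-2\eta a_t}{\Delta^2}\Bigr).
\]
Applying this for $t=T,\dots,1$ gives $\E e^Y\le1$. By Markov's inequality,
$Y\le\ln(1/\delta)$ with probability at least $1-\delta$. Substitute this
in~\eqref{eq:reg} and divide by $2\eta T$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Combine Lemmas~\ref{lem:greedy} and~\ref{lem:regret} with $\delta=n^{-\ell}$. With
probability at least $1-n^{-\ell}$, the value $(g+s)(\bx_T)$ falls short of
$(1-1/e)g(\bx^*)+s(\bx^*)$ by at most
\[
\frac{g(\bx^*)}{eT}+\frac{\Delta^2(1+\ell\ln n)}{2\eta T}+\frac52\,\eta\,\nu n^3L^2
\ \le\ \frac{\varepsilon\,\OPT}{4}+\frac{\varepsilon\,\LB}{2}
+\frac{\varepsilon\,\nu}{4\kappa}\ \le\ \varepsilon\,\OPT .
\]
The second inequality of the theorem holds because $s(\bx^*)\ge0$.
\end{proof}

\noindent{\bf Remark (instances with $\OPT<1$).\ \ }
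Let $\bz$ be any point in the relative interior of $\cP$, and put
$\LB=s(\bz)+\sum_uh_u(\bz)$. Since $|S|\le\sigma(S)\le n|S|$, we have
$(g+s)(\bz)/n\le\LB\le\OPT$. Write $\bz=\theta\bx^*+(1-\theta)\by$ with
$\by\in\cP$ and $0<\theta<1$. Then $s(\bz)\ge\theta s(\bx^*)$. By~\eqref{eq:dr},
$g$ is concave along nonnegative directions, so
$g(\bz)\ge g(\theta\bx^*)\ge\theta g(\bx^*)$. Thus $\LB\ge\theta\,\OPT/n$. This is
positive unless $\OPT=0$, in which case every feasible point is optimal.

\section{Proof for Time Complexity (Theorem~\ref{thm:time})}

\begin{proof}
Assumption (2) and $s\ge0$ give $\OPT\ge\max_u\sigma(\{u\})\ge\nu\ge1$. So
$\LB=\kappa=1$ is valid, and
$T=O(1/\varepsilon+n^3L^2\Delta^2(1+\ell\ln n)/\varepsilon^2)$.

In each round, a backward search generates $R_t$ in time $O(m+n)$ by assumption
(1). Prefix and suffix products evaluate~\eqref{eq:grad} in time $O(nT_h+d)$. It
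remains to compute the projection and the proximal step.

For the $1$-norm, $\Pi_\cP(\by)=\max(\by-\tau\boldsymbol1,\boldsymbol0)$, where
$\tau\ge0$ is the least value for which the coordinates of this vector sum to at
most $k$. Sorting finds $\tau$ in time $O(d\log d)$. Completing the square in
line~\ref{line:prox} gives $\bv_t=\Pi_\cP(\bz_{t-1}-\eta\lambda\boldsymbol1)$.

For the $2$-norm, the vector to be projected is nonnegative, so $\Pi_\cP$ just
scales it down to length $k$ if it is longer. The unconstrained minimizer in
line~\ref{line:prox} is $\bz_{t-1}$ scaled to length
$\max(\|\bz_{t-1}\|-\eta\lambda,0)$. It lies in $\cP$ and hence equals $\bv_t$.
Both operations take time $O(d)$.
\end{proof}

\end{document}
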